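# An $O(m\log(nU))$ Expected Time Maximum Flow Algorithm for Integer Networks with at Least $n^{1+\varepsilon}$ Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every fixed $\varepsilon>0$, we give a randomized algorithm that finds a maximum flow in $O((m+n^{1+\varepsilon})\log(nU))$ expected time on a word RAM, in a directed network with integer capacities at most $U$. Its answer is always correct. If $m\ge n^{1+\varepsilon}$ and $U$ is polynomial in $n$, the time is $O(m\log n)$, whereas the best previous bounds are $m\log^{O(1)}n$. Under the same conditions, the bound also holds for minimum cost circulations with polynomially bounded integer costs. The algorithm groups the arcs into expanders and applies its expensive subroutines only to much smaller networks.

## 1. INTRODUCTION

Sedeño-Noda and González-Martín [15] solve the maximum flow problem in $O(nm\log(U/n))$ time, which is $O(nm)$ when $U=O(n)$. Since their work, Orlin [13] has obtained $O(nm)$ for all capacities, and continuous methods have given far smaller bounds for moderate capacities. Van den Brand et al. [2] reached linear time up to polylogarithmic factors when $m\ge n^{3/2}$. Chen et al. [3] reached $m^{1+o(1)}$ for all densities, and Wice [16] recently reduced this to $m\log^{O(1)}n$. Table 1 collects these results.

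**Table 1.** Bounds for maximum flow with integer capacities. An asterisk marks a randomized algorithm.

| No. | Authors (year) | Running time |
|---|---|---|
| 1 | Gabow (1985) [6] | $O(nm\log U)$ |
| 2 | Goldberg and Rao (1998) [7] | $O(\min(n^{2/3},m^{1/2})\,m\log(n^2/m)\log U)$ |
| 3 | Sedeño-Noda and González-Martín (2000) [15] | $O(nm\log(U/n))$ |
| 4 | King, Rao, and Tarjan (1994) [8] with Orlin (2013) [13] | $O(nm)$ |
| 5 | van den Brand et al. (2021) [2]* | $(m+n^{3/2})\log^{O(1)}(nU)$ |
| 6 | Chen et al. (2022) [3]*; van den Brand et al. (2024) [1] | $m^{1+o(1)}\log U$ |
| 7 | Wice (2026) [16]* | $m\log^{O(1)}(nU)$ |
| 8 | This paper*, for fixed $\varepsilon>0$ | $O((m+n^{1+\varepsilon})\log(nU))$ |

We reduce the polylogarithmic factor to a single logarithm whenever $m\ge n^{1+\varepsilon}$. On these networks, the bound $O(nm)$ of [15] for $U=O(n)$ becomes $O(m\log n)$. To our knowledge this was not known at any density, even for unit capacities. For sparser networks we do not improve on [16].

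The algorithm follows a path of smoothed dual solutions. Along such a path, an average arc changes appreciably $O(\log n)$ times, so each change must be detected and processed in constant amortized time. We achieve this with two devices. First, we take very short steps, in which an expander of similar arcs can be replaced by a star. Second, we split groups of arcs along the sparse cuts that the steps reveal. An entropy argument shows that an average arc has to be regrouped from scratch only a constant number of times.

Several ingredients come from earlier work. Expanders are used to detect changing arcs in [2], and tests on dyadic time intervals appear in robust interior point methods [10]. Our initialization follows [16]. Our smoothing function and the analysis of a single cut update are adapted from Li and Wice [11], who use the data structure of [1]. The decomposition procedure combines flow-based trimming [14], decreasing conductance thresholds [12], and repeated fresh samples [5]. Trading density for expansion is familiar from extremal graph theory [9]. The final rounding is Cohen's [4].

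Section 2 gives the formulation and the known subroutines. Section 3 describes the algorithm, and Section 4 proves its correctness and complexity. Section 5 discusses the scope of the result.

## 2. NOTATION, DEFINITIONS AND FORMULATION

Let $(V,A)$ be a directed network with $n$ nodes, $m$ arcs, no loops, and integer capacities $1\le u_e\le U$. We use a word RAM with $\Theta(\log(nU))$-bit words, in which arithmetic operations and drawing a random word take constant time.

Most of the paper concerns the *minimum cost circulation problem*. Given integer costs $a_e$, it asks to minimize $a\cdot x$ subject to $0\le x\le u$ and conservation at every node. Parallel arcs are allowed. Until Theorem 2 we assume that $m$, $U$, and all $|a_e|$ are at most $n^K$ for a fixed $K$. Constants may depend on $\varepsilon$ and $K$, and $n$ is assumed large. The letter $\kappa$ denotes a factor $n^{o(1)}$, not always the same one.

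We first make $u/2$ feasible. Let $\iota_v/2$ be the net inflow of $u/2$ at $v$. Add a root, an arc from each $v$ to the root of capacity $1+\max(\iota_v,0)$, and a reverse arc of capacity $1+\max(-\iota_v,0)$. Give these arcs cost $1+n\max|a_e|$. Every simple directed cycle through the root has positive cost, so no optimum uses them. From now on the notation refers to this connected network.

Put $c=u/2$ and $f=x-c$. Then $x$ is feasible exactly when $f$ satisfies conservation and $|f_e|\le c_e$. For a node vector $h$, let $h_e$ be its value at the head of $e$ minus its value at the tail. For *potentials* $y$, let $r_e=y_e-a_e$. Every feasible $f$ satisfies

$$a\cdot f+\sum_e c_e|r_e|=\sum_e\bigl(c_e|r_e|-f_er_e\bigr)\ge0. \tag{1}$$

This quantity therefore bounds the excess of the cost over the optimum. If it is less than 1 and $x$ is integral, then $x$ is optimal.

Let $\psi(q)=|q|-\ln(1+|q|)$. For $\tau>0$ define

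$$\Phi_e(r)=\psi(\tau c_er),\qquad \Phi(y)=\sum_e\Phi_e(r_e),\qquad \mathrm{gap}(y)=\Phi(y)-\min\Phi .$$

The minimum exists because the network is connected and $\psi(q)\to\infty$ as $|q|\to\infty$. The *scale* of an arc is $s_e=|r_e|+1/(\tau c_e)$. We have

$$\Phi_e'(r_e)=\operatorname{sgn}(r_e)(\tau c_e-1/s_e),\qquad \Phi_e''(r_e)=1/s_e^2. \tag{2}$$

Since $\Phi_e''(r_e+z)\ge(s_e+|z|)^{-2}$, two integrations give, for every node vector $k$,

$$\Phi(y+k)\ge\Phi(y)+\nabla\Phi(y)\cdot k+\sum_e\psi(k_e/s_e). \tag{3}$$

For $b\ge0$ and $0\le g\le\lambda/2$ we also have

$$\psi(b)\ge\frac{b^2}{2+2b},\qquad \psi(3b)\le9\psi(b),\qquad gb\le\lambda\psi(b)+g^2/\lambda. \tag{4}$$

The first two follow by differentiation. The third holds because $\max_b(zb-\psi(b))=-z-\ln(1-z)\le z^2$ for $0\le z\le1/2$.

In an undirected multigraph, $\partial Z$ is the set of edges leaving $Z$, and $\mathrm{vol}(Z)$ is the sum of the degrees in $Z$. Given node weights $w$, the graph is *$(\varphi,z)$-expanding* if $|\partial Z|\ge\varphi w(Z)-z$ whenever $Z$ has at most half of the total weight. It is a *$\varphi$-expander* if it is $(\varphi,0)$-expanding with the degrees as weights.

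### 2.1. Known Subroutines

In the following statements, all sizes and numbers are polynomially bounded in $n$.

**FACT 1** [1, 3]: An integral optimum of a feasible minimum cost flow problem with $N$ arcs and integer data can be found in $\kappa N$ time.

**FACT 2** [14, Theorem 1.2]: Suppose a multigraph has integer node weights, at least the degrees, with sum $N$. In $\kappa N/\varphi$ time we can, with high probability, partition its nodes so that every part induces a $(\varphi,0)$-expanding graph and $O(\varphi N\log^3n)$ edges join different parts. (The weights are realized by loops.)

**FACT 3** [14, Theorem 1.3]: Suppose we have access to the adjacency lists of a $\varphi$-expander with $N$ edges. Under $k\le\varphi N/10$ online edge deletions, we can maintain a growing *pruned* set of volume at most $8k/\varphi$ whose complement induces a $\varphi/6$-expander. The total time is $O(k\varphi^{-2}\log n)$.

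**FACT 4** [1, Theorem 5.4], in the form of [11, Definition 12 and Theorem 13]: Consider a multigraph with edge weights $\omega\ge n^{-O(1)}$, node values $g$ of sum zero, node potentials, and a threshold $\Delta$. For some $\alpha=n^{o(1)}$, a deterministic data structure maintains an implicit node set $Z$, together with the numbers $g(Z)\le0$ and $\bar\omega\ge\omega(\partial Z)$, such that

$$g(Z')\ge\alpha\,\frac{g(Z)}{\bar\omega}\,\omega(\partial Z')\qquad\text{for every cut }Z'.$$

In amortized time $\kappa$ it can insert or delete an edge, transfer an amount of $g$ between two nodes, return a potential, or *toggle*. A toggle adds a given $\chi\in(0,1/\bar\omega]$ to the potentials in $Z$. It reports a set containing every edge $e$ whose potential difference has changed by at least $\Delta/\omega_e$ since $e$ was inserted or last reported. In total, $k$ toggles report at most $\kappa k/\Delta$ edges.

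## 3. BUNDLE SCALING ALGORITHM

Let $1/\sigma$ be the largest power of four not exceeding $n^{\varepsilon/56}$, and put

$$M=m+n^{1+\varepsilon},\quad \eta=\sigma^4,\quad G=\eta^2M,\quad p=\eta^3,\quad D=\eta^{-10},\quad 2^J=\frac1{16\eta}.$$

Then $n\le\eta^{14}M$, and any fixed positive power of $\sigma$ absorbs a factor $\kappa$. The analysis will fix three more parameters: $\phi=1/\log^{O(1)}n$, an integer $R=\log^{O(1)}n$, and a constant $\beta\le1/9$.

Let $\tau_0\le1$ be the largest power of two with $\tau_0\sum c_e|a_e|\le1$. Let $\tau_1<\tau_2<\cdots$ be the subsequent numbers of the form $2^i(1+k\eta)$, with integers $i$ and $0\le k<1/\eta$. Stop at the first $\tau_T\ge4m$. Thus $\tau_t/\tau_{t-1}\le1+\eta$ and $T=O(\eta^{-1}\log n)$.

Each arc is either *loose* or belongs to one *bundle*, which we regard as an undirected multigraph. To *classify* an arc is to record the power of two $\theta$ with $\theta\le s_e<2\theta$, called its *class*, and the sign $\pi_e\in\{-1,1\}$ of $r_e$ (either sign if $r_e=0$). All arcs of a bundle have the same recorded class.

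A *port* is a pair consisting of a bundle and one of its nodes. We write $d_i$ for the degree of port $i$. Each port keeps its arcs in an array, and each arc knows its two positions. An arc can therefore be moved, removed, or drawn at random in constant amortized time. The operation *Peel* repeatedly removes a port of degree less than $D$ and makes its arcs loose. It leaves at most $2m/D$ ports.

The scheme of the algorithm is as follows.

```
Algorithm Bundle_Scaling;
  begin
    y := 0; y^0 := 0; make all arcs loose;
    for t := 1 to T do
      begin {step t}
        τ := τ_t;
        for k := 1 to R do begin Prepare; Descend end;
        y^t := y;
        Review(t)
      end;
    Prepare; Finish
  end

Procedure Prepare;
  repeat
    Classify the loose arcs and form one new bundle per class; {pooling}
    Peel;
    Decompose
  until at most G arcs are loose
```

### 3.1. Decompose

We need an auxiliary procedure, *Partition*. Its input is a weighted graph as in Fact 2 and a number $\zeta$ with $n^{-o(1)}\le\zeta\le\log^{-7}n$. It applies Fact 2 with a power of two $\varphi=\Theta(\zeta/\log^3n)$, small enough that at most $\zeta N/2$ edges are cut. If no part has more than half of the weight, it returns this partition.

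Otherwise, let $Q$ be the heaviest part. By one minimum cut computation, it finds a set $S$ disjoint from $Q$ that minimizes $|\partial S|-\varphi w(S)$. It returns the complement of $S$ together with the parts that Fact 2 gives on $S$. In either case, call the parts $V_0,V_1,\dots$, with $V_0$ the heaviest.

*Decompose* gives each port a weight $w$, equal to its degree rounded up to a multiple of $1/p$. These weights stay fixed during the procedure. It then makes $k_0$ passes, where $k_0$ is the least integer with $3m\eta^{4(k_0-1)}<1$. Thus $k_0=O(1)$. The parameters of the passes are $\zeta_1=\log^{-7}n$ and $\zeta_{k+1}=\zeta_k^4$.

Each pass samples every bundled arc independently with probability $p$. It applies Partition to the sample of each bundle, with weights $2pw$.

- In the first pass, the arcs inside each of $V_1,V_2,\dots$ form a new bundle, and the arcs between parts become loose.
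- In later passes, the ports outside $V_0$ are removed and their arcs become loose.

Only ports outside $V_0$ are scanned. A sample is drawn in $\kappa pM$ time by generating the gaps between selected arcs.

### 3.2. Descend

Let $\bar y$ and $\bar r$ be the current values. Give each bundle $B$ an auxiliary node, its *center*. The procedure computes a displacement $h$ of the nodes and centers, initially zero, and sets $y=\bar y+h$ on $V$. For a port $i=(v,B)$ of class $\theta$, let $\delta_i=(h_v-h_B)/\theta$. The procedure decreases

$$F(h)=\sum_{e\text{ loose}}\bigl[\Phi_e(\bar r_e+h_e)-\Phi_e(\bar r_e)\bigr]+\sum_{e\text{ bundled}}\Phi_e'(\bar r_e)h_e+\sum_i\bigl(\xi_i\delta_i+8d_i\delta_i^2\bigr). \tag{5}$$

The $\xi_i$ are sampling errors, which arise as follows. The middle sum equals

$$\tau\sum_{e\text{ bundled}}\pi_ec_eh_e+\sum_ib_i\delta_i,$$

where $b_i$ is the sum of $\pm\theta(\Phi_e'(\bar r_e)-\tau\pi_ec_e)$ over the arcs at $i$, with the plus sign at heads. The node coefficients of $\sum\pi_ec_eh_e$ are maintained exactly throughout the algorithm, in constant time per change of an arc.

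Each term of $b_i$ lies in $[-3,3]$ by Lemma 3. Hence $O(\eta^{-6}\log n)$ random arcs give an estimate $b_i+\xi_i$ with $|\xi_i|\le\eta^3d_i/2$. When an arc leaves the port, its term is subtracted from the estimate. When the degree has halved, we estimate again, using zero for an empty port. Thus $|\xi_i|\le\eta^3d_i$.

Apart from a known linear function, $F$ is a sum of terms on the edges of a small graph. This graph consists of the loose arcs and, for each port, an edge from its node to its center. The center of an emptied bundle keeps one edge with term zero, so that the graph stays connected.

We store this graph in the structure of Fact 4, with $\Delta=\sigma/(100\alpha)$. To *refresh* an edge is to reinsert it and update its contribution to $g$ to the current derivative of its term. Its weight is $1/s_e$ for a loose arc and $\sqrt{d_i}/\theta$ for a port, rounded up to a power of two. The known linear function is included in $g$.

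While $g(Z)/\bar\omega\le-\sigma/\alpha$, we do the following.

1. Toggle by a power of two $\chi\in(\Delta/(2\bar\omega),\Delta/\bar\omega]$, and refresh the reported edges.
2. Whenever a refresh finds a port with $|\delta_i|\ge\sigma$, *delete* its arcs from the bundle one at a time, using Fact 3. Make the deleted arcs and all arcs at pruned nodes loose. If a deletion exceeds the limit of Fact 3, make the entire bundle loose.
3. Insert the newly loose arcs, update the linear terms, and refresh the ports that lost arcs. Return to item 2 if necessary.

Fact 3 reads a second copy of the port arrays, which is brought up to date when Descend ends.

### 3.3. Review

To *reclassify* a set of arcs is to classify them again and move them to new bundles, one for each pair of old bundle and new class. If $2^J$ divides $t$, then *Review*$(t)$ reclassifies all bundled arcs.

Otherwise it performs a *test* for each $j<J$ such that $2^j$ divides $t$. Put

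$$k=y^t-y^{t-2^j},\qquad \gamma_j=2^{-\lceil(J-j)/4\rceil}/100.$$

A bundled arc is *heavy* if $|k_e|>\gamma_j\theta$. The test begins with Peel and then treats each bundle as follows.

Let $z$ be a median of $k$ on the bundle, weighted by degree. Put $b=\gamma_j\theta/2$ and $S_x=\{v:k_v-z>x\}$ for $0\le x\le b$. By drawing $O(\beta^{-2}\log n)$ arcs at each port, estimate every $|\partial S_x|$ within $\beta\,\mathrm{vol}(S_x)$.

- If some nonempty $S_x$ has estimate at most $2\beta\,\mathrm{vol}(S_x)$, scan one such set and *split* it off: the arcs inside it form a new bundle and keep their records.
- Otherwise, scan $S_b$.

The same is done for $-k$, with median $-z$. Both sets are chosen before either split is made, and they are disjoint. Every heavy arc has an end in one of them, so all heavy arcs are found. The test ends by reclassifying the heavy arcs.

### 3.4. Finish

Compute $f_e=\Phi_e'(r_e)/\tau$. Round it toward zero to a multiple of $2^{-b}$, where $b=O(\log n)$ is large enough that each error is at most $\sigma/(\tau s_e)$. Let $H$ consist of the loose arcs and an independent sample of the bundled arcs at rate $\sqrt\sigma$. Keep the flows outside $H$ fixed, and use Fact 1 to find the cheapest feasible completion on $H$.

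The resulting $x=c+f$ consists of multiples of $2^{-b}$. For $i=b,\dots,1$, the arcs on which $2^ix_e$ is odd have even degree at every node. Decompose them into closed trails, and send $2^{-i}$ units around each trail in a direction that does not increase the cost. This preserves feasibility and gives an integral circulation in $O(m\log n)$ time.

## 4. COMPLEXITY OF THE BUNDLE SCALING ALGORITHM

Each sample uses fresh random bits. Each sampling estimate can be made to fail with probability at most $n^{-C}$, for any constant $C$. The same holds for the calls to Fact 2, since their total weight is at least $pD=n^{\Omega(1)}$. In the lemmas we assume that no failure occurs.

**LEMMA 1:** Partition takes $\kappa N$ time. Every part is $(\zeta^3,0)$-expanding, and the number of edges between parts is at most $\zeta$ times the weight outside $V_0$.

**PROOF:** Only the second case needs an argument. Comparison with the empty set gives $|\partial S|\le\varphi w(S)$, and at most $\zeta w(S)/2$ edges are cut inside $S$. This proves the bound on cut edges.

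For $Y\subseteq V_0\setminus Q$, comparison of $S$ with $S\cup Y$ shows that at least $\varphi w(Y)$ edges join $Y$ to $V_0\setminus Y$. Take a cut of $V_0$ with $x$ edges, and let $Z$ be a side with $w(Z\cap Q)\le w(Q)/2$. Then

$$w(Z\cap Q)\le x/\varphi,\qquad \varphi\, w(Z\setminus Q)\le x+w(Z\cap Q).$$

Hence $x\ge\varphi^2w(Z)/3\ge\zeta^3w(Z)$. $\square$

**LEMMA 2:** Let $\phi=\zeta_{k_0}^3/2$. After Decompose, every bundle is $(\phi,0)$-expanding for the weights $w$, and hence is a $\phi$-expander. Suppose the first pass moves $W$ arcs to new bundles. Then each new bundle has at most two thirds of the arcs of its parent, at most $27\zeta_1W+o(G)$ arcs become loose, and the time is $O(W+G)$.

**PROOF:** Consider one pass on a bundle with node set $V'$. Divide $V'$ into three sets, and let $Y$ be the union of any two of them. Suppose $x$ arcs join the first set to the second, and $\hat x$ of these are sampled. There are at most $3(2n)^{|Y|}$ choices with a given $|Y|$. Chernoff's bound and a union bound therefore give, for all choices,

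$$|\hat x-px|\le px/2+O(\log n)|Y|. \tag{6}$$

In particular, the sampled degrees are at most $2pw$, so Lemma 1 applies. Since $|Y|\le w(Y)/D$, for some $\nu=O(\eta^7\log n)$ we have

$$\hat x/(2p)-\nu w(Y)\le x\le2\hat x/p+\nu w(Y).$$

Put $\mu=w(V'\setminus V_0)$. Summing the upper bound over the cuts $\partial V_i$, $i\ge1$, shows that at most $9\zeta\mu$ arcs join different parts. For $Z\subseteq V_i$, apply the lower bound to the arcs between $Z$ and $V_i\setminus Z$. Taking $Y=V_i$ shows that each part is $(\zeta^3/2,\nu w(V_i))$-expanding. Taking $Y=Z\cup(V'\setminus V_0)$ shows that $V_0$ is $(\zeta^3/2,\nu\mu)$-expanding.

Now suppose a bundle is $(\zeta^3/2,z)$-expanding, and the next pass, with parameter $\zeta^4$, removes weight $\mu$. Some union of removed parts has weight at least $\mu/4$ and at most half the total. Indeed, take one part of weight at least $\mu/4$, or, if there is none, add parts until $\mu/4$ is reached. Therefore

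$$\zeta^3\mu/8-z\le9\zeta^4\mu,\qquad\text{so}\qquad \mu\le16z/\zeta^3.$$

Since $16\nu/\zeta^3\le\eta^4$, pass $k\ge2$ removes total weight at most $3m\eta^{4(k-1)}$. The last pass removes nothing, so its additive error is zero. This proves the expansion. It also shows that the later passes make $o(G)$ arcs loose.

In the first pass, the weights are within a factor $1+o(1)$ of the degrees. Each new bundle lies in a part of at most half the weight, which gives the two-thirds bound. Since at most $9\zeta_1\mu$ arcs are cut, at least $\mu/3$ arcs lie inside $V_1,V_2,\dots$. Thus the scanned volume is at most $3W$, and at most $27\zeta_1W$ arcs are cut. The work on samples is $\kappa pM=o(G)$. $\square$

**LEMMA 3:** During Descend, $|\delta_i|\le2\sigma$ at every port. At all times, a bundled arc of class $\theta$ satisfies

$$2\theta/3\le s_e\le3\theta,\qquad |\Phi_e'(r_e)-\tau\pi_ec_e|\le3/\theta.$$

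**PROOF:** A port survives a refresh only if $|\delta_i|<\sigma$. Its weight is at least $1/\theta$, so its unreported change is less than $\Delta$, and one toggle adds at most $\Delta$. This proves the first claim. Consequently, $r_e$ changes by at most $4R\sigma\theta=o(\theta)$ within one step while $e$ stays bundled.

Suppose $e$ was last classified during step $t_0$, and consider a moment in step $t$. The interval $(t_0,t-1]$ contains no multiple of $2^J$. It is therefore a union of dyadic intervals, with at most two of each length $2^j<2^J$. The arc was not heavy in any of the corresponding tests. Since its classification, $r_e$ has thus changed by at most

$$\Bigl(2\sum_{j<J}\gamma_j+o(1)\Bigr)\theta\le\theta/4,$$

and $\tau$ has grown by a factor at most $e^{1/16}$. The bounds on $s_e$ follow.

If $\pi_er_e\ge0$, the last inequality follows from (2). Otherwise $|r_e|\le\theta/4$ held at classification, so $1/(\tau c_e)\ge3\theta/4$ held then. The difference is now at most $2\tau c_e\le3/\theta$. $\square$

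**LEMMA 4:** Let $k$ be a node vector on a $\varphi$-expander, where $\varphi\le1$, and let $z$ be its median weighted by the degrees $d_v$. Then

$$\sum_vd_v|k_v-z|\le\varphi^{-1}\sum_e|k_e|,\qquad \sum_vd_v\psi(k_v-z)\le16\varphi^{-2}\sum_e\psi(k_e).$$

**PROOF:** The first inequality follows by integrating the expansion condition over the level sets of $k$. For the second, put $q=\max(k-z,0)$ and integrate over the level sets of $\psi(q)$. This gives

$$\varphi\sum_vd_v\psi(q_v)\le\sum_{e=\{v,v'\}}\psi'\bigl(\max(q_v,q_{v'})\bigr)|k_e|.$$

We have $\psi'\le1$ and, by (4), $(\psi')^2\le2\psi$. The last inequality of (4), with $\lambda=4/\varphi$, bounds the right side by

$$\frac4\varphi\sum_e\psi(k_e)+\frac\varphi2\sum_vd_v\psi(q_v).$$

Rearrange, and add the same bound for $\max(z-k,0)$. $\square$

**LEMMA 5:** Suppose Descend starts with $\mathrm{gap}(\bar y)\le4G$. It takes $\kappa G/\sigma^3$ time and makes at most $\kappa G/\sigma^2$ arcs loose. For some $\Lambda=O(\phi^{-3})$, its result satisfies

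$$\mathrm{gap}(y)\le\frac{\Lambda}{\Lambda+1}\bigl(\mathrm{gap}(\bar y)+2\sigma^2G\bigr), \tag{7}$$

$$|\nabla\Phi(y)\cdot k|\le O(\sigma/\phi)\sum_e|k_e|/s_e\quad\text{for every }k. \tag{8}$$

**PROOF:** We first account for the changes of $F$. During a toggle, the potential difference of an edge of weight $\omega$ stays within $2\Delta/\omega$ of its value at the last refresh. On this range, the second derivative of its term is at most $16\omega^2$. Its stored derivative therefore has error at most $33\Delta\omega$, allowing $\Delta\omega$ for rounding. A toggle changes $F$ by at most

$$\chi\bigl(g(Z)+33\Delta\bar\omega\bigr)\le-\Delta\sigma/(4\alpha).$$

For a bundled arc with ports $i,i'$, Lemma 3 and (2) give

$$\Phi_e(\bar r_e+h_e)-\Phi_e(\bar r_e)-\Phi_e'(\bar r_e)h_e\le2h_e^2/\theta^2\le4(\delta_i^2+\delta_{i'}^2). \tag{9}$$

Making the arc loose thus decreases $F$ by at least $4(\delta_i^2+\delta_{i'}^2)$. This is at least $4\sigma^2$ for a deleted arc. Renewed estimates increase $F$ by at most $8\sigma\eta^3m\le\eta^3m$ in total, because the degree of a port halves between estimates.

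By (9), we always have $F\ge\Phi(y)-\Phi(\bar y)+4\sum d_i\delta_i^2-\eta^3m$. Initially $F=0$. After $N_1$ toggles and $N_2$ deletions, it follows that

$$\frac{\Delta\sigma}{4\alpha}N_1+4\sigma^2N_2+4\sum_id_i\delta_i^2\le\mathrm{gap}(\bar y)-\mathrm{gap}(y)+2\eta^3m. \tag{10}$$

Thus $N_1,N_2\le\kappa G/\sigma^2$. By Fact 3, $O(N_2/\phi)$ arcs become loose. By Fact 4, at most $\kappa G/\sigma^3$ edges are reported. Initialization and sampling cost $\kappa(n+G+\eta^{-6}m/D)\le\kappa G$. This proves the time bound.

At termination, $g(Z')\ge-\sigma\omega(\partial Z')$ for every cut. Integrating over level sets, and allowing for the errors in the stored derivatives, gives $|\nabla F\cdot k|\le2\sigma\sum\omega_e|k_e|$ for every vector $k$ on the small graph.

Given $k$ on $V$, extend it to each center by the weighted median of its bundle. The center of an empty bundle takes the value of its neighbor. For a port $i=(v,B)$ put $\hat k_i=(k_v-k_B)/\theta$. Differentiating (5), and using (2) to compare $\Phi_e'(r_e)$ with $\Phi_e'(\bar r_e)$, we obtain, for an absolute constant $C$,

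$$\begin{aligned}|\nabla\Phi(y)\cdot k|\le C\Bigl[\;&\sigma\sum_{e\text{ loose}}\frac{|k_e|}{s_e}+\sum_{e\text{ bundled}}(|\delta_i|+|\delta_{i'}|)\frac{|k_e|}{s_e}\\&+\sum_id_i\Bigl(|\delta_i|+\eta^3+\frac{\sigma}{\sqrt{d_i}}\Bigr)|\hat k_i|\;\Bigr].\end{aligned} \tag{11}$$

The expressions in parentheses are $O(\sigma)$, and the remaining bundles are $\phi/6$-expanders. The first part of Lemma 4 now gives (8). The second part, with Lemma 3 and (4), gives

$$\sum_id_i\psi(\hat k_i)\le O(\phi^{-2})\sum_e\psi(k_e/s_e).$$

Apply the last inequality of (4) to each term of (11). Use $\lambda=1/2$ in the first two sums, and a sufficiently small multiple of $\phi^2$ in the third, keeping the factor $d_i$ outside. With $X$ the number of loose arcs, we get

$$|\nabla\Phi(y)\cdot k|\le\sum_e\psi(k_e/s_e)+O(\phi^{-2})\Bigl(\sigma^2X+\sum_id_i\delta_i^2+\eta^6m+\sigma^2m/D\Bigr).$$

By (3), the second term bounds $\mathrm{gap}(y)$. Since $X\le G+O(N_2/\phi)$, inequality (10) yields

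$$\mathrm{gap}(y)\le\Lambda\bigl(\mathrm{gap}(\bar y)-\mathrm{gap}(y)+2\sigma^2G\bigr),$$

which is (7). $\square$

**LEMMA 6:** Let $R=\lceil3(\Lambda+1)\rceil$. Every call to Descend starts with gap at most $4G$, and every step ends with gap at most $G$. For $k=y^t-y^{t-\ell}$, with the scales taken at the end of step $t$,

$$\sum_e\min(1,k_e^2/s_e^2)=O(\ell^2G). \tag{12}$$

**PROOF:** Initially the gap is at most 1. Write $\Phi_\tau$ and $\mathrm{gap}_\tau$ to display the parameter. Let $L_e$ be the tangent of $\psi$ at the value of $\tau c_er_e$ attained at a minimizer of $\Phi_\tau$. Because the gradient vanishes there, the sum

$$L(\lambda)=\sum_eL_e(\lambda\tau c_er_e)$$

does not depend on the potentials. It is affine in $\lambda$, it is a lower bound on $\Phi_{\lambda\tau}$, and $L(1)=\min\Phi_\tau$. For $0\le z\le\eta$ we therefore have

$$\begin{aligned}\mathrm{gap}_{(1+z)\tau}(y)&\le\bigl[\Phi_{(1+z)\tau}(y)-L(1+z)\bigr]+\bigl[\Phi_{(1-z)\tau}(y)-L(1-z)\bigr]\\&\le2\,\mathrm{gap}_\tau(y)+2\eta^2m.\end{aligned}$$

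Here we used $\psi((1+z)q)+\psi((1-z)q)-2\psi(q)\le-\ln(1-z^2)$. Increasing $\tau$ thus turns a gap of at most $G$ into one of at most $4G$. By (7), the gap stays at most $4G$, and after $R$ calls it is at most $4Ge^{-3}+2\Lambda\sigma^2G\le G$.

To prove (12), associate with $(y,\tau)$ the vector with entries $\operatorname{sgn}(r_e)\ln(1+\tau c_e|r_e|)$. Define the distance between two such vectors by truncating each absolute difference at 1 and taking the Euclidean norm. This is a metric.

An entry has derivative $1/s_e$ in $r_e$. For fixed $\tau$, the distance from $y$ to $y+k$ is consequently within a factor 2 of $(\sum\min(1,k_e^2/s_e^2))^{1/2}$. By (3) and (4), applied at the minimizer, a point of gap at most $4G$ is within $O(\sqrt G)$ of the minimizer. One increase of $\tau$ changes each entry by at most $\eta$, and so moves the vector by at most $\sqrt G$. The triangle inequality gives (12). $\square$

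We can now bound the numbers used. By Lemma 6 and (10), $\Phi(y)\le\Phi(0)+5G$ at all times. Hence every scale lies between $n^{-O(1)}$ and $n^{O(1)}$, and there are $O(\log n)$ classes. At a toggle,

$$\omega(\partial Z)\le\bar\omega\le\alpha|g(Z)|/\sigma,$$

so $\chi$ is a power of two in a polynomial range. Potentials are therefore exact fixed-point numbers of $O(\log n)$ bits. Stored derivatives and estimates need only inverse polynomial accuracy. By Lemma 3, reclassification chooses among three classes, which takes constant time per arc.

**LEMMA 7:** Put $Q_j=M\,2^{-3(J-j)/2}$. A test at level $j$ finds $O(Q_j)$ heavy arcs, and the sets it scans without splitting have total volume $O(Q_j)$. A set $S$ that is split off satisfies $|\partial S|\le3\beta\,\mathrm{vol}(S)$. Its new bundle has at least $\mathrm{vol}(S)/3$ arcs and at most half of the arcs of its parent.

**PROOF:** The claims about $S$ follow from the accuracy of the estimate, the bound $\beta\le1/9$, and the choice of the median. By (12) and Lemma 3,

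$$E=\sum_{e\text{ bundled}}\min(1,k_e^2/\theta^2)=O(4^jG).$$

The number of heavy arcs is at most $E/\gamma_j^2=O(Q_j)$.

If no set is split off for a given bundle and sign, then $|\partial S_x|\ge\beta\,\mathrm{vol}(S_x)$ for $0\le x\le b$. Put $q=\min(b,\max(k-z,0))$. As in Cheeger's inequality, integration and Cauchy–Schwarz give

$$\beta\sum_vd_vq_v^2\le\sum_{e=\{v,v'\}}|q_v^2-q_{v'}^2|\le\Bigl(\sum_e\min(b^2,k_e^2)\Bigr)^{1/2}\Bigl(2\sum_vd_vq_v^2\Bigr)^{1/2}.$$

Hence $b^2\,\mathrm{vol}(S_b)\le2\beta^{-2}\sum_e\min(b^2,k_e^2)$. Summing over bundles and signs gives total volume $O(E/(\beta\gamma_j)^2)=O(Q_j)$. $\square$

The next lemma is the reason that only one logarithm appears in the running time.

**LEMMA 8:** If $\beta$ is a sufficiently small constant, the total number of pooled arcs, counted with repetition, is $O(M)$. All calls to Prepare and Review take $O(M\log n)$ time together.

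**PROOF:** Stop the algorithm after any operation. Let $P$ be the number of pooled arcs. Let $W$ be the number of moves of arcs to new bundles in first passes of Decompose and in splits.

Between two poolings of an arc, its bundle never grows, and each of these moves reduces its size by a factor at least $3/2$. Hence

$$W\le2P\log_2m.$$

Every iteration of Prepare, except the first of a call, pools more than $G$ arcs. The total number $I$ of iterations therefore satisfies $IG\le(TR+1)G+P=o(M)+P$.

Consider the nonnegative potential

$$\Theta=\sum_id_i\ln\Bigl(1+\frac{D}{\eta d_i}\Bigr),$$

which is initially zero. Each term is increasing in $d_i$ and is at most $D/\eta$. Making arcs loose does not increase $\Theta$. Neither does Decompose, which assigns each port to at most one part.

If a port of degree $d$ is divided into ports of degrees $x_0,x_1,\dots$, then $\Theta$ increases by at most

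$$\sum_{l\ge0}x_l\ln(d/x_l)\le\sum_{l\ge1}x_l\ln(ed/x_l). \tag{13}$$

Three operations can increase $\Theta$.

*Pooling.* One pooling creates $O(n\log n)$ ports and adds $O(nD\eta^{-1}\log n)\le G$. The total is at most $o(M)+P$.

*Splits.* Only ports in $S$ are divided. In (13), let $x_0$ count the arcs inside $S$. By concavity and Lemma 7, the increase is at most $\beta'\mathrm{vol}(S)$, where $\beta'=3\beta\ln(e/(3\beta))$. The total is at most $3\beta'W$.

*Reclassification.* A port gives arcs to at most three new ports. By (13) and concavity, reclassifying $Q$ arcs adds at most $2Q\ln(3eM/Q)$. There are $O(2^{J-j}\log n)$ tests at level $j$, and $O(\log n)$ complete reclassifications. By Lemma 7, the total increase is

$$O(M\log n)\sum_{i\ge0}2^{i}\,2^{-3i/2}(i+1)=O(M\log n).$$

The same sum bounds the number of reclassified arcs and the volume scanned without splitting.

On the other hand, Peel decreases $\Theta$ by at least $\ln(1/\eta)$ for each arc that it makes loose. If it has done so $P'$ times, then

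$$P'\ln(1/\eta)\le P+6\beta'P\log_2m+O(M\log n).$$

Since $\ln(1/\eta)=\Omega(\log n)$, we can fix $\beta$ so that $6\beta'\log_2m\le\frac14\ln(1/\eta)$. Then $P'\le P/3+O(M)$.

By Lemma 2, Decompose makes at most $27\zeta_1W+o(IG)=o(P+M)$ arcs loose. By Lemma 5, Descend makes at most $\kappa TRG/\sigma^2=o(M)$ arcs loose. Therefore

$$P\le m+P/3+O(M)+o(P),$$

and $P=O(M)$. This holds throughout the run, so every call to Prepare terminates.

Pooling costs $O(P\log n+IG)$, and Peel costs $O(P)$ beyond the work that changes degrees. Decompose and the splits cost $O(W+IG)$. The estimates in one test take $\kappa(n+m/D)$ time by sorting and prefix sums, which is $o(M)$ over all tests. The remaining scans and reclassifications were bounded above. $\square$

**LEMMA 9:** Finish returns an integral circulation for which the quantity (1) is less than 1. It takes $O(M\log n)$ time.

**PROOF:** By Lemma 2, a cut with $x$ arcs in a bundle has a side with at most $x/(\phi D)$ nodes. Inequality (6), at rate $\sqrt\sigma$, shows that at least $\sqrt\sigma\,x/4$ of these arcs belong to $H$. By Lemma 3, every $Z\subseteq V$ then satisfies

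$$\sum_{e\in H\cap\partial Z}\frac1{s_e}\ge\frac{\sqrt\sigma}{18}\sum_{e\in\partial Z}\frac1{s_e}.$$

Apply (8) to the indicator of $Z$. The imbalance of the rounded flow on $Z$ is at most

$$O(\sigma/\phi)\sum_{e\in\partial Z}\frac1{\tau s_e}\le\sum_{e\in H\cap\partial Z}\frac1{\tau s_e}.$$

By the maximum-flow minimum-cut theorem, the imbalance can be removed by changing the flow on each $e\in H$ by at most $1/(\tau s_e)$. This respects the capacities, since $c_e-|f_e|=1/(\tau s_e)$ before rounding, by (2).

For this completion, the quantity (1) is at most

$$\sum_e\frac{3|r_e|}{\tau s_e}\le\frac{3m}{\tau}<1.$$

The cheapest completion is no worse, and the final rounding does not increase the cost. Since $|H|=O(\sqrt\sigma M)$, the call to Fact 1 takes $o(M)$ time. The rest takes $O(m\log n)$ time. $\square$

**THEOREM 1:** Fix $\varepsilon>0$ and $K$. In a network with at most $n^K$ arcs and integer capacities and costs of absolute value at most $n^K$, a minimum cost circulation can be found in $O((m+n^{1+\varepsilon})\log n)$ expected time. The answer is always correct.

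**PROOF:** By Lemmas 5 and 6, all calls to Descend take $\kappa TRG/\sigma^3=\kappa\sigma M=o(M)$ time. By Lemmas 8 and 9, a run without failures takes $O(M\log n)$ time and is successful. Such a run makes polynomially many random experiments, so it occurs with probability at least $1/2$.

We stop a run that exceeds the time or precision bounds. At the end of a run we check, in $O(m)$ time, that $x$ is integral and feasible and that (1) is less than 1. If the run is stopped or the check fails, we start again. The expected number of runs is at most two. $\square$

**THEOREM 2:** Fix $\varepsilon>0$. In a directed network without parallel arcs and with integer capacities at most $U$, a maximum flow can be found in $O((m+n^{1+\varepsilon})\log(nU))$ expected time. The answer is always correct.

**PROOF:** We scale the capacities as in [6], in base $n$. For $i=\lfloor\log_nU\rfloor,\dots,0$, we compute a maximum flow for the capacities $\lfloor u_e/n^i\rfloor$. Start from $n$ times the preceding flow, which is initially zero. This flow is feasible, and the preceding minimum cut shows that its value is within $nm$ of the maximum.

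We may therefore truncate all residual capacities at $nm\le n^3$. Give the residual arcs cost zero, and add an arc from the sink to the source with capacity $nm$ and cost $-1$. Theorem 1 solves this instance in $O((m+n^{1+\varepsilon})\log n)$ expected time. There are at most $1+\log_nU$ instances. $\square$

## 5. SUMMARY

For fixed $\varepsilon>0$ and $m\ge n^{1+\varepsilon}$, a maximum flow with integer capacities can be found in $O(m\log(nU))$ expected time. With polynomially bounded integer data, the time is $O(m\log n)$ for maximum flows and for minimum cost circulations. It follows that the same bound holds for bipartite matching and assignment under these conditions. Apart from $o(M)$ work on small auxiliary networks, the time of Theorem 1 is spent on scanning, classifying, moving, and rounding arcs.

The improvement is asymptotic. Unlike the method of [15], the algorithm is randomized and relies on complex data structures. Its constants grow quickly as $\varepsilon$ decreases, and we have not implemented it. It is also not strongly polynomial, so the $O(nm)$ bound remains better for very large $U$. We leave open whether one logarithm suffices on sparse networks, and whether it can be removed on dense ones.
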